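# Lower Bounds on Convex Formulations of Isotonic Regression in $d$ Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast algorithms for Isotonic Regression on $n$ points in $\mathbb R^d$ start by rewriting the order constraints as $O(n\log^{d-1}n)$ inequalities with auxiliary variables. We prove that the exponential dependence on $d$ is unavoidable. For some point sets, every linear, second-order cone or power cone formulation has size $n(\log n)^{\lfloor d/2\rfloor-1-o(1)}$ or more. Arbitrary convex constraints on $h$ variables each can do little more than change the base of the logarithm to $h$. For inclusion orders between points and boxes, our bounds are tight up to $\log\log n$ factors.

## 1 Introduction

For a directed acyclic graph (DAG) $G(V,E)$, the isotonic vectors form the cone
$$\mathcal I_G=\{x\in\mathbb R^V : x_u\le x_v\text{ for all }(u,v)\in E\}.$$
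Isotonic Regression asks for a point of $\mathcal I_G$ closest to given observations. In the multivariate problem, $V$ is a set of $n$ points in $\mathbb R^d$, and $G$ is the Hasse diagram of their coordinatewise order.

Kyng, Rao and Sachdeva [1] solve the problem on a DAG with $m$ edges in time about $m^{1.5}$ for $\ell_p$-norms with $p<\infty$, and in expected time $O(m)$ for $\ell_\infty$. A point set can have $\Theta(n^2)$ edges, so they first pass to an *embedding*: a DAG with extra vertices and the same reachability relation on $V$. Stout [2] constructs one with $O(n\log^{d-1}n)$ edges.

The exponent $1.5$ has since been reduced to $1+o(1)$ [3]. This paper concerns the other cost, the size of the program handed to the solver. The interior point framework of [1] accepts general convex programs, so one could hope to replace the embedding by something much smaller.

**Definition 1.1.** A *formulation* of $G$ is a system in variables $z\in\mathbb R^N$, together with an affine map $\pi:\mathbb R^N\to\mathbb R^V$. The system consists of any number of linear equations, and constraints
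$$A_jz\in C_j\qquad(j=1,\dots,r),$$
where $A_j$ is an affine map into $\mathbb R^{h_j}$, $h_j\ge1$, and $C_j$ is convex. Its feasible set $Q$ must satisfy
$$\mathcal I_G\cap\{0,1\}^V\subseteq\pi(Q)\subseteq\mathcal I_G .$$
The *arity* of the formulation is $\max_jh_j$, and its *size* is $\sum_jh_j$. In a *$\delta$-formulation*, the second inclusion is relaxed to $x_u\le x_v+\delta$ for all $x\in\pi(Q)$ and $(u,v)\in E$.

A linear inequality has arity 1, so an embedding is a formulation whose size is its number of edges. The program of [1], with its constraints $|x_v-y_v|^p\le t_v$, is a formulation of arity 2. A second-order cone of dimension $s$ splits into $O(s)$ constraints of arity 3. Equations and auxiliary variables are free.

### 1.1 Our Results

Logarithms are in base 2. A *point–box order in $\mathbb R^k$* consists of points and axis-parallel boxes, with an edge from each point to each box containing it.

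**Exact formulations.** Our main result is the following.

**Theorem 1.2.** *There is an absolute constant $c>0$ with the following property. Let $d\ge4$ and $h\ge2$, and suppose that $\lambda=\frac{\log n}{d\log h}\ge 1/c$. Then there are $n$ points in $\mathbb R^d$ for which every formulation of arity at most $h$ has size at least*
$$n\left(\frac{c\lambda}{\log\lambda}\right)^{\lfloor d/2\rfloor-1}.$$
*Their order is a point–box order in $\mathbb R^{\lfloor d/2\rfloor}$.*

For fixed $d$ and $h$, the bound is $\Omega\big(n(\log n/\log\log n)^{\lfloor d/2\rfloor-1}\big)$. For fixed $h$ and $d=\lfloor\epsilon\log n\rfloor$, with $\epsilon$ a small constant, it is $n^{1+\Omega(1)}$.

**Approximate formulations.** The algorithms of [1] tolerate inverse polynomial error. At bounded arity, so does the lower bound.

**Theorem 1.3.** *Let $d\ge4$ and $\lambda=(\log n)/d\ge1/c$. There are $n$ points in $\mathbb R^d$ for which every $n^{-6}$-formulation satisfies*
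$$\sum_j(h_j+1)^2\ge n\left(\frac{c\lambda}{\log\lambda}\right)^{\lfloor d/2\rfloor-1}.$$

**Upper bounds.** Larger arity does help, at the rate that Theorem 1.2 suggests.

**Theorem 1.4.** *Fix $k\ge2$ and let $h\ge3\cdot2^{k-1}$. Every $n$-element point–box order in $\mathbb R^k$, and every set of $n$ points in $\mathbb R^k$, has a formulation of arity at most $h$ and size*
$$O\big(n\lceil\log n/\log h\rceil^{k-1}\log\log n\big).$$

Thus, throughout the range of Theorem 1.2, the worst-case size for point–box orders is $n(\log n/\log h)^{k-1}$ up to a factor $(\log\log n)^{O(k)}$.

Our last result shows that formulations can be far smaller than embeddings. Lower bounds for embeddings therefore do not carry over automatically.

**Theorem 1.5.** *Form a DAG by including each edge from $A$ to $B$ independently with probability $1/2$, where $|A|=|B|=n$. With probability $1-o(1)$, it has a formulation with $O(n\log^4n)$ linear inequalities, while all of its embeddings have $\Omega(n^2/\log n)$ edges.*

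### 1.2 Detailed Comparison to Previous Results

**Embeddings.** An embedding is a circuit for offline range maximum queries. Chazelle's semigroup lower bound for boxes [4] therefore gives the exponent $\lfloor d/2\rfloor-1$ for embeddings. Berman et al. [5] obtain $\Omega(n(\log n/\log\log n)^d)$ when comparable points must be joined by paths of at most two edges. Both arguments rely on paths, which a formulation need not have.

**Linear formulations.** The closest work is by Aprile, Faenza, Fiorini, Huynh and Macchia [6]. They study stable set polytopes of bipartite graphs, which are affinely equivalent to the polytopes $\mathcal I_G\cap[0,1]^V$ for orders of height two. They prove a lower bound of $\Omega(n\log n)$ for incidence graphs of projective planes, whose order dimension is unbounded. They also show that cubic bipartite graphs without 4-cycles have a fooling set with one entry for each edge. Lemma 2.2 gives such a set for all degrees, at girth 10. We know of no earlier superlinear bound for formulations of orders of bounded dimension.

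**Convex formulations.** Zero patterns have been used to bound lifts over products of small cones for other convex sets [9, 10, 11]. We know of no such bound for isotonic cones.

**Table 1.** Worst-case size divided by $n$, for point sets in fixed dimension $d\ge4$. Constants and $\log\log n$ factors are omitted.

| Model | Previous lower bound | This paper | Upper bound |
|---|---|---|---|
| Embeddings | $(\log n)^{\lfloor d/2\rfloor-1}$ [4] | same | $(\log n)^{d-1}$ [2] |
| Linear or second-order cone | $1$ | $(\log n)^{\lfloor d/2\rfloor-1}$ | $(\log n)^{d-1}$ [2] |
| Convex, arity $h$ | $1$ | $(\log_hn)^{\lfloor d/2\rfloor-1}$ | $(\log_hn)^{d-1}$ (Theorem 1.4) |

**What remains open.** For general point sets, the exponents in Table 1 differ by a factor of about two, and we prove nothing for $d\le3$. Our bounds limit algorithms that write down a formulation, such as those of [1]. They are not running time bounds for arbitrary algorithms.

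### 1.3 Overview of the Techniques and Contribution

We show that a bipartite DAG of large girth cannot be compressed by more than a constant factor. We then find such DAGs among point sets.

By duality, a formulation splits the slack of each inequality $x_a\le x_b$ into nonnegative parts, one for each constraint. The part belonging to a constraint of arity $h$ has rank at most $h+1$. This is a version of the factorization theorems of Yannakakis [7] and Gouveia, Parrilo and Thomas [8].

The main new step is a family of isotonic test vectors, one for each edge, defined by a rule that looks four steps away from that edge. Each vector has positive slack on its own edge. For any two edges, at least one of the two vectors has zero slack on the other edge. The rank argument for fooling sets [12] then shows that a constraint can serve only $(h+1)^2$ edges. To reduce this to $O(h)$, we show that the slack pattern is triangular on a constant fraction of every small set of edges. This step uses region growing [13].

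The point sets come from incidences between random points and $q$-adic boxes of equal volume. Constructions of this kind without 4-cycles go back to Chazelle [14]; see also Chan and Har-Peled [15]. We remove longer cycles as well, and keep track of the dependence on $d$.

### 1.4 Further Applications

Theorem 2.1 below applies to every bipartite graph of girth at least 10. Incidence graphs of generalized hexagons have girth 12 and $\Theta(n^{6/5})$ edges [16]. Every second-order cone lift of their stable set polytopes therefore has total cone dimension $\Omega(n^{6/5})$. The same polytopes are projections of spectrahedra of order $n+1$, since bipartite graphs are perfect [17].

**Organization.** Section 2 derives the lower bounds from three lemmas, which are proved in Appendix A. Section 3 proves the upper bounds.

## 2 Lower Bounds for Point Sets

A *bipartite DAG* has vertex set $A\cup B$, with all edges directed from $A$ to $B$. The *tail* of an edge is its endpoint in $A$. In this section and Appendix A, paths, distances and girth ignore directions.

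**Theorem 2.1.** *Let $G$ be a bipartite DAG with $m\ge1$ edges and girth at least 10.*

*(a) If $0\le\delta\le1/(2m^3)$, every $\delta$-formulation of $G$ satisfies $\sum_j(h_j+1)^2\ge m$.*

*(b) If the girth is at least $8\log h+44$, every formulation of $G$ of arity at most $h$ has size at least $m/24$.*

The first ingredient is the family of test vectors, constructed in Appendix A.1.

**Lemma 2.2.** *Let $G$ be a bipartite DAG of girth at least 10. There are vectors $x^e\in\mathcal I_G\cap\{0,1\}^V$, one for each edge $e$, with the following properties. For $f=(a',b')$, write $e\to f$ if $x^e_{b'}-x^e_{a'}=1$.*

*(i) $e\to e$ for every $e$.*

*(ii) For $e\ne f$, at most one of $e\to f$ and $f\to e$ holds.*

*(iii) Let $R$ be a nonempty set of edges, and suppose that the girth is at least $8\log|R|+6$. Then some subset of at least $|R|/12$ edges of $R$ can be listed so that, for distinct $e,f$ in the list, $e\to f$ only if $e$ precedes $f$.*

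The second ingredient, proved in Appendix A.2, turns a formulation into a matrix decomposition.

**Lemma 2.3.** *Let $G$ be as in Lemma 2.2, with at least one edge. Define an $E\times E$ matrix $M$ by $M(e,f)=1+\delta$ if $e\to f$, and $M(e,f)=\delta$ otherwise. If $G$ has a $\delta$-formulation with arities $h_1,\dots,h_r$, then $M=M_1+\dots+M_r$, where $M_j$ is entrywise nonnegative and has rank at most $h_j+1$.*

**Proof of Theorem 2.1.** (a) Suppose that $\sum_j(h_j+1)^2<m$, so in particular $r<m$. Since $M(e,e)\ge1$, we can assign each edge $e$ to an index $j$ with $M_j(e,e)>1/m$. Some $j$ receives a set $R$ of more than $(h_j+1)^2$ edges.

Consider the $R\times R$ matrix with entries $M_j(e,f)M_j(f,e)$. It is a submatrix of $M_j\otimes M_j^{\top}$, so its rank is at most $(h_j+1)^2$. Its diagonal entries exceed $1/m^2$. By Lemma 2.2(ii), its other entries are at most $\delta(1+\delta)\le1/m^3$. It is therefore strictly diagonally dominant and has rank $|R|$, a contradiction.

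(b) Take $\delta=0$, and let $R_j=\{e:M_j(e,e)>0\}$. These sets cover $E$. Suppose that $|R_j|>12(h_j+1)$, and choose $R\subseteq R_j$ with
$$|R|=12(h_j+1)+1\le25h.$$
Since $8\log(25h)+6\le8\log h+44$, Lemma 2.2(iii) gives a list of more than $h_j+1$ edges of $R$. We have $M_j(e,f)=0$ unless $e\to f$. So the submatrix of $M_j$ on this list is triangular with positive diagonal, contradicting the rank bound. Hence
$$m\le12\sum_j(h_j+1)\le24\sum_jh_j.\qquad\square$$

The third ingredient, proved in Appendix A.3, supplies the point sets.

**Lemma 2.4.** *Let $k,g,\nu\ge2$ be integers, and let $n\ge\nu^{513gk\nu}$. There are $n$ points in $\mathbb R^{2k}$ whose Hasse diagram is a point–box order in $\mathbb R^k$, with girth greater than $2g$ and at least $n\nu^{k-1}/8$ edges.*

**Proof of Theorems 1.2 and 1.3.** Let $k=\lfloor d/2\rfloor$. If $d$ is odd, append a constant coordinate to the points of Lemma 2.4. In both theorems, take
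$$\nu=\left\lfloor\frac{\lambda}{7000\log\lambda}\right\rfloor .$$
If $c$ is small enough, then $\nu\ge2$, $\nu\ge\lambda/(14000\log\lambda)$, and $\nu\log\nu\le\lambda/7000$.

For Theorem 1.2, let $g=\lceil4\log h\rceil+22\le27\log h$. Then
$$513\,gk\,\nu\log\nu\le513\cdot27\log h\cdot\frac d2\cdot\frac{\lambda}{7000}\le\log n,$$
so Lemma 2.4 applies. The girth exceeds $8\log h+44$, and Theorem 2.1(b) gives size at least $n\nu^{k-1}/192$.

For Theorem 1.3, let $g=4$. Lemma 2.4 applies in the same way, and the girth is at least 10 because the graph is bipartite. Since $m\le n^2/4$, we have $n^{-6}\le1/(2m^3)$. Theorem 2.1(a) gives $\sum_j(h_j+1)^2\ge n\nu^{k-1}/8$.

Since $k-1\ge1$, the factors $1/192$ and $1/8$ can be absorbed into $c$. $\square$

## 3 Upper Bounds

**Proof of Theorem 1.4.** A point set reduces to a point–box order: give each point $p$ the box $R_p=\{p':p'\le p\}$, and add the equation $x_{R_p}=x_p$. So it suffices to enforce $x_p\le x_R$ whenever $p\in R$. We use a range tree of large degree.

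Let $w=\lfloor(h/3)^{1/(k-1)}\rfloor\ge2$, $W=w^{k-1}$ and $\ell=\lceil\log_wn\rceil$. For each of the first $k-1$ coordinates, build a $w$-ary tree of depth $\ell$ on the points sorted by that coordinate. A *group* is a tuple of internal nodes, one from each tree, and it contains the points below all of these nodes. A point in a group has one of $W$ *labels*, recording which child of each node it lies below. Each point belongs to $\ell^{k-1}$ groups.

Any interval of leaves is a union of at most $2\ell$ pieces, each consisting of the leaves below some children of one node. So each box $R$ splits into at most $(2\ell)^{k-1}$ *requests*. A request names a group, a set of labels, and an interval of the last coordinate. It asks that $x_R\ge x_p$ for all matching points $p$. It remains to serve a group having $s$ points and $t$ requests with size $O((s+t)\log\log n)$.

We use one operation repeatedly. Suppose that each of $t'$ requests must dominate some subset of a fixed list of $s'\le W$ variables. Put the requests into batches of at most $W$, and use one polyhedral constraint for each batch. This has arity at most $2W$ and size at most $2t'+s'$.

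Sort the group by the last coordinate. Cut it into $u=\lfloor s/W\rfloor$ full runs of $W$ points, and possibly one shorter run. The interval of a request consists of consecutive full runs and parts of at most two other runs. The operation above handles these parts with total size $O(s+t)$.

For the full runs, we use a family $\mathcal F$ of $O(u\log\log n)$ intervals of $\{1,\dots,u\}$ with three properties:

- It contains the singletons.
- Every other member is a union of two shorter members.
- Every interval is a union of at most three members.

Such a family is standard [18]. Split the range into about $\sqrt u$ blocks of about equal length. Include all prefixes and suffixes of blocks and all intervals of whole blocks, and recurse within each block.

Give each member of $\mathcal F$ one new variable for each label. For a singleton, require this variable to dominate the points of the run that have its label. For any other member, require it to dominate the corresponding variables of the two shorter members. This takes one constraint of arity at most $3W\le h$ per member. Finally, attach each request to its at most three members, using the operation above. The total size is $O(t+Wu\log\log n)$, and $Wu\le s$.

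Every inequality compares two variables, and a chain of inequalities leads from $x_p$ to $x_R$ exactly when $p\in R$. So every feasible $x$ is isotonic. Conversely, an isotonic $x$ extends to a feasible point: set each new variable to the largest $x_p$ below it, or to $\min_vx_v$ if there is none. $\square$

**Proof of Theorem 1.5.** There are $2^{O(s\log n)}$ reachability relations on $A\cup B$ realized by embeddings with at most $s\le n^2$ edges. The random DAG is uniform among $2^{n^2}$ relations, which proves the claim about embeddings.

Let $\tau=\lceil3\log n\rceil$. With probability at least $1-n^{2\tau}2^{-\tau^2}=1-o(1)$, every $\tau$ vertices of $A$ and $\tau$ vertices of $B$ are joined by an edge. Assume that this holds.

The polytope $\mathcal I_G\cap[0,1]^V$ has $0/1$ vertices, by total unimodularity. Its slack matrix has a row for each defining inequality and a column for each vertex. By Yannakakis's theorem [7], if this matrix is a sum of $r$ nonnegative rank-one matrices, then the polytope has a formulation with $r$ linear inequalities. The rows for $0\le x_v\le1$ need $4n$ terms. We partition the 1-entries of the edge rows into rectangles.

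For a vertex $x$, put $T=\{a\in A:x_a=1\}$ and $S=\{b\in B:x_b=0\}$. The slack of $(a,b)$ is 1 if $a\notin T$ and $b\notin S$, and is 0 otherwise. No edge joins $T$ to $S$, so one of these sets has fewer than $\tau$ elements. By symmetry, it suffices to treat the columns with $|T|<\tau$.

A random map $A\to\{1,\dots,\tau^2\}$ is injective on a given such $T$ with probability at least $1/2$. By a union bound, some family of $O(\tau\log n)$ maps contains an injective map for every such $T$. Assign each column to one of its injective maps $\phi$. For the columns assigned to $\phi$, use two kinds of rectangles.

1. For $a^*\in A$: take the edges $(a,b)$ with $a\ne a^*$, $\phi(a)=\phi(a^*)$ and $(a^*,b)\in E$. Take the columns with $a^*\in T$.
2. For $b\in B$ and $i\le\tau^2$: take the edges $(a,b)$ with $\phi(a)=i$. Take the columns in which $b\notin S$ and no neighbor of $b$ in $T$ is mapped to $i$.

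Fix an edge $(a,b)$ and a column. Suppose first that some neighbor $a^*\in T$ of $b$ has $\phi(a^*)=\phi(a)$. Then $a^*$ is unique, $b\notin S$, and $a\in T$ exactly when $a=a^*$. The entry lies in one rectangle if $a\ne a^*$, and in none otherwise.

If there is no such $a^*$, then $a\notin T$. The entry lies in one rectangle if $b\notin S$, and in none otherwise. In both cases the number of rectangles containing the entry equals the slack. There are $O(n\tau^3\log n)=O(n\log^4n)$ rectangles in all. $\square$

## A Proofs of the Lemmas

### A.1 Test Vectors

Fix any linear order $<$ on the edges, and write $uv$ for the edge between $u$ and $v$. Since the girth is at least 10, two vertices are joined by at most one path of length at most 4.

For $e=(a,b)$, let $S_e\subseteq B$ consist of two kinds of vertices:

- each neighbor $s$ of $a$ with $as<e$;
- each $t$ that ends a path $a,s,u,t$ with $as<e$ and $su<ut<e$.

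Let $x^e$ be 0 on $a$, on $S_e$, and on all neighbors of $S_e$. Let it be 1 elsewhere. Every neighbor of a vertex of $B$ with value 0 also has value 0, so $x^e$ is isotonic. For $f=(a',b')$, we have $e\to f$ exactly when $b'\notin S_e$ and $a'$ is either $a$ or a neighbor of $S_e$.

**Claim A.1.** *Let $e=(a,b)$ and $f=(a',b')$ be distinct, with $e\to f$. Then one of the following holds. Each case is named after the distance between the tails.*

*(0) $a'=a$ and $f>e$.*

*(2) There is a path $a,s,a'$ with $as<e$, and either $f<sa'$ or $f>e$.*

*(4) There is a path $a,s,u,t,a'$ with $su<ut$.*

**Proof.** If $a'=a$, then $f<e$ would put $b'$ in $S_e$. So (0) holds.

Suppose that $a'\ne a$ and $a'$ is adjacent to some $s\in S_e$ of the first kind. Then $b'\ne s$, so $a,s,a',b'$ is a path. Since $b'\notin S_e$, the inequalities $sa'<f<e$ do not both hold. So (2) holds.

Otherwise, $a'\ne a$ is adjacent to some $t$ of the second kind, with path $a,s,u,t$. We have $a'\ne u$, because $u$ is adjacent to a vertex of the first kind. So (4) holds. $\square$

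**Proof of Lemma 2.2.** (i) The only path of length at most 3 from $a$ to $b$ is $e$ itself. Hence $b\notin S_e$, and $e\to e$.

(ii) Suppose that $e\to f$ and $f\to e$, with $f<e$. The short path between the tails is unique, so both relations fall under the same case of Claim A.1, along the same path.

- Case (0) gives $f>e$, which is false.
- In case (2), $f\to e$ gives $sa'<f$, while $e\to f$ gives $f<sa'$ or $f>e$.
- Case (4) gives both $su<ut$ and $ut<su$.

Each case is contradictory.

(iii) We first divide at least half of $R$ into well-separated clusters. While edges of $R$ remain, let $v$ be the tail of one of them. Let $R_i$ be the set of remaining edges whose tails are within distance $i$ of $v$. Choose the smallest nonnegative multiple $i$ of 4 with $|R_{i+4}|\le2|R_i|$. Then $|R_i|\ge2^{i/4}$, so $i\le4\log|R|$. Make $R_i$ a cluster, and remove $R_{i+4}$.

The clusters contain at least $|R|/2$ edges. Tails in different clusters are at distance greater than 4. By Claim A.1, the relation $\to$ never holds between different clusters. It therefore suffices to list a sixth of each cluster.

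Consider a cluster with center $v$ and radius $i$. The girth is at least $2i+6$, so the ball of radius $i+2$ around $v$ induces a tree, which we root at $v$. This tree contains every path of length at most 4 between tails of the cluster. All tails have even depth.

Call an edge $e$ of the cluster *high* if its tail $a$ is not $v$ and $e$ is larger than the edge from $a$ to its parent. Divide the cluster into six classes, according to the depth of the tail modulo 6 and whether the edge is high. Keep a largest class.

For an edge $e$ in this class, let $\kappa(e)$ be the edge joining the parent and the grandparent of its tail. If the tail is $v$, put $\kappa(e)=-\infty$. List the class in increasing lexicographic order of $(\kappa(e),e)$.

Let $e\to f$ be distinct edges of the class. The depths of their tails differ by at most 4 and agree modulo 6, so they are equal. We check the cases of Claim A.1.

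- In case (0), $\kappa(e)=\kappa(f)$ and $e<f$.
- In case (2), $s$ is the common parent of the tails, so $\kappa(e)=\kappa(f)$. The inequality $as<e$ says that $e$ is high. Then $f$ is high too, so $f>sa'$, and the claim gives $e<f$.
- In case (4), $s$ and $t$ are the parents of the tails, and $u$ is their common grandparent. So $\kappa(e)=su<ut=\kappa(f)$.

In every case $e$ precedes $f$. $\square$

### A.2 Factorization

We use the following form of convex duality [19, Corollary 16.4.1]. Suppose that convex sets $Q_1,\dots,Q_r$ in a Euclidean space have a common interior point. Then every vector $c$ can be written as $c_1+\dots+c_r$ with
$$\sup_{z\in\bigcap_jQ_j}\langle c,z\rangle=\sum_j\sup_{z\in Q_j}\langle c_j,z\rangle .$$
Consequently, an affine function that is nonnegative on $\bigcap_jQ_j$ is a sum of $r$ affine functions, the $j$-th of which is nonnegative on $Q_j$.

**Proof of Lemma 2.3.** For $f=(a',b')$, let
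$$\varphi_f(z)=\pi(z)_{b'}-\pi(z)_{a'}+\delta .$$
This function is nonnegative on $Q$. It is not constant on $Q$, because $\pi(Q)$ contains both $0$ and the indicator vector of $B$. So $Q$ is not an affine space, and $r\ge1$.

Work inside the affine hull $L$ of $Q$, and put $Q_j=\{z\in L:A_jz\in C_j\}$. All the linear equations hold on $L$, so $Q=\bigcap_jQ_j$. An interior point of $Q$ relative to $L$ is interior to every $Q_j$. Hence
$$\varphi_f=\sum_j\varphi_{f,j}\quad\text{on }L,$$
where $\varphi_{f,j}$ is affine and nonnegative on $Q_j$.

The set $Q_j$ is invariant under every translation of $L$ that leaves $A_j$ unchanged. Since $\varphi_{f,j}$ is bounded below on $Q_j$, it is invariant under these translations too. So it is an affine function of $A_jz$. For fixed $j$, all the functions $\varphi_{f,j}$ therefore lie in one vector space of dimension at most $h_j+1$.

Choose $z^e\in Q$ with $\pi(z^e)=x^e$, and set $M_j(e,f)=\varphi_{f,j}(z^e)$. These matrices are nonnegative, have rank at most $h_j+1$, and sum to $M$. $\square$

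### A.3 Point Sets of Large Girth

**Proof of Lemma 2.4.** Set
$$\Delta=\nu^{k-1},\qquad q=\nu^{2g},\qquad \ell=256k\nu,\qquad N=\Delta q^\ell .$$

*Shapes.* A shape is a vector $\sigma\in\mathbb Z_{\ge0}^k$ with $\sum_i\sigma_i=\ell$. Choosing the first $k-1$ entries freely in $\{1,\dots,256\nu\}$ shows that there are at least $(256\nu)^{k-1}\ge16^k\Delta$ shapes.

Call $\sigma$ and $\sigma'$ *close* if $\sum_i\min(\sigma_i,\sigma'_i)>\ell-k$. In that case $\sigma'=\sigma-\alpha+\beta$, where $\alpha,\beta\in\mathbb Z_{\ge0}^k$ each have sum less than $k$. There are at most $4^k$ choices for each of $\alpha$ and $\beta$. So each shape is close to at most $16^k$ shapes, including itself. Greedily choose $\Delta$ shapes, no two of which are close.

*Boxes and points.* For each chosen shape $\sigma$, divide $[0,1]^k$ into a grid of $q^\ell$ closed boxes, with side length $q^{-\sigma_i}$ in coordinate $i$. This gives $N$ boxes of equal volume. Draw $N$ independent uniform points from $[0,1]^k$. Almost surely they are distinct, and each lies in exactly one box of each shape.

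*Short cycles.* A cycle of length $2j$ in the incidence graph is determined by distinct points $p_1,\dots,p_j$ and shapes $\sigma^1,\dots,\sigma^j$. Here $p_t$ and $p_{t+1}$ share a box of shape $\sigma^t$, with indices taken modulo $j$. We must have $\sigma^1\ne\sigma^2$, since $p_2$ lies in two different boxes of these shapes.

Fix the indices of the points and fix the shapes. The cycle requires $p_t$ and $p_{t+1}$ to agree on the first $\sigma^t_i$ base-$q$ digits of coordinate $i$, for all $t$ and $i$. These are $j\ell$ equalities between independent uniform digits.

For a fixed coordinate and digit position, the equalities correspond to some of the edges of a $j$-cycle. They are independent unless all $j$ are present, in which case exactly one is redundant. The total number of redundant equalities is
$$\sum_i\min_t\sigma^t_i\le\sum_i\min(\sigma^1_i,\sigma^2_i)\le\ell-k .$$
So all the equalities hold with probability at most $q^{-j\ell+\ell-k}$. The expected number of cycles of length at most $2g$ is therefore at most
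$$\sum_{j=2}^gN^j\Delta^jq^{-j\ell+\ell-k}\le2\Delta^{2g}q^{\ell-k}\le\frac N2,$$
where we used $q^k=\Delta^{2g}\nu^{2g}\ge4\Delta^{2g}$.

Fix an outcome with at most $N/2$ such cycles, and delete one point from each. The remaining configuration has at most $2N$ elements, at least $N\Delta/2$ incidences, and girth greater than $2g$.

*Reaching $n$ elements.* We have
$$2N=2\nu^{k-1+512gk\nu}\le\nu^{513gk\nu}\le n.$$
Place $\lfloor n/(2N)\rfloor\ge n/(4N)$ translated copies of the configuration in disjoint cubes. Add isolated points until there are $n$ elements. The result has at least $n\Delta/8$ incidences.

*Passing to $\mathbb R^{2k}$.* Map a point $p$ to $(p,-p)$. Map a box with lower corner $l$ and upper corner $u$ to $(u,-l)$. The coordinatewise order on the images is inclusion between the original objects. Distinct points are incomparable, and so are distinct boxes of equal volume. The Hasse diagram of the images is therefore exactly the incidence graph. $\square$
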